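# A Sharp 1 − 1/e Guarantee for Constant Policies in Networks of Nonlinear Kinetic Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a battery-powered network can gain by scheduling its load in time so as to exploit nonideal battery behavior. Each battery starts full. It is modeled as a series of charge wells of arbitrary shape joined by linear valves, or by radial diffusion with a bounded, nondegenerate, concentration-dependent diffusivity. The batteries may be nonidentical and may be recharged through their terminals. Their currents are coupled by a time-invariant convex service constraint. We prove that a constant policy, computed from constant-current ratings alone, sustains at least a fraction $1-1/e$ of the load that any schedule can sustain over the same horizon. The fraction is best possible, even for identical two-well batteries sharing one load, and approximating the optimal load to any better constant is NP-hard. The proof rests on an inequality for a single battery: the exponential moving average of an admissible current, with time constant $\tau$, never exceeds the rated current for duration $\tau$. If the wells need not be in series, the sharp fraction is $1/2$.**

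***Index Terms*—Battery scheduling, energy-aware systems, kinetic battery model, network lifetime, nonlinear diffusion, optimal control.**

## I. Introduction

A real battery delivers less charge at high current, and it regains part of its available charge when it rests. These effects suggest that a system with many batteries should move its load among them over time, and many scheduling policies have been built on this idea, e.g., [2], [3]. Such policies need a dynamic model of every battery. The kinetic battery model (KBM) [4] uses two communicating wells. Placing more wells in series leads to the diffusion model [5], as explained in [6], [7]. Both models are linear, whereas transport in electrode materials generally depends on concentration. For a single electrode with nonlinear diffusion, optimized and constant currents have been compared numerically [8].

Wang and Cassandras [1] studied identical linear KBM batteries sharing a load. They presented this as a step toward networks in which nonideal behavior is turned to advantage. Later work showed that time-invariant routing is optimal when all nodes have the same linear battery dynamics [9], [10], as it is for ideal batteries [11]. This leaves open how large the advantage can be when the batteries are nonidentical or nonlinear. In the nonlinear case the control problem is in general nonconvex, and the batteries cannot be summed into one aggregate battery as in [1].

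In this paper, we determine the largest possible advantage. We consider initially full batteries made of nonlinear wells in series with linear valves, together with their diffusion limits, under any time-invariant convex service constraint. If some schedule sustains a load for time $T$, then for every $\tau>0$ a constant policy sustains the fraction $1-e^{-T/\tau}$ of that load for time $\tau$. This policy needs one number per battery, its constant-current rating, so no model has to be identified. The fraction is sharp for every ratio $T/\tau$, and the worst case already occurs for identical batteries at one location. For $\tau=T$, no polynomial-time algorithm approximates the optimal load with a better constant over this class unless P = NP. We know of no earlier bound of this kind for nonlinear batteries.

Our proof adapts two classical tools. One is comparison by rearrangement, as in Baernstein's star function [12] and Steiner symmetrization [13], which we apply in the time variable with an exponential weight. The other is the Riccati substitution of Sturm comparison theory. The hardness result is a reduction from a theorem of Guruswami and Lee [14].

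Section II formulates the problem. Section III proves the single-battery inequality. Section IV derives the network guarantee, its sharpness, the hardness result, and the bound for wells that are not in series. Section V concludes.

## II. Problem Statement

A *series battery* has wells $j=0,\dots,n$, of which well $0$ holds the available charge. Let $x_j$ be the charge missing from well $j$, and let $p_j=\varphi_j(x_j)$ be the resulting drop in its level. Each $\varphi_j:\mathbb R\to\mathbb R$ is locally Lipschitz and strictly increasing, with $\varphi_j(0)=0$. Wells $j-1$ and $j$ are joined by a valve of resistance $R_j>0$. Under a bounded measurable terminal current $u$,

$$\dot x_j=f_j-f_{j+1},\qquad x_j(0)=0,\qquad j=0,\dots,n \tag{1}$$

$$f_0=u,\qquad f_j=\frac{p_{j-1}-p_j}{R_j}\quad(1\le j\le n),\qquad f_{n+1}=0. \tag{2}$$

Negative values of $u$ represent recharging. We call $u$ *admissible on* $[0,T]$ if, almost everywhere on that interval,

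$$x_j(t)\ge0\ \text{ for all } j,\qquad x_0(t)\le c,\qquad u(t)\le L(x_0(t)). \tag{3}$$

The first constraint forbids overcharging, and $c>0$ is the cutoff. The nonincreasing function $L$, with values in $[0,\infty]$, is an optional current limit. The ideal battery is the case $n=0$, and the KBM is the case $n=1$ with linear $\varphi_j$. Unlike in [1], recharging enters through the available well.

A *diffusion battery* is a slab, cylinder, or sphere ($d=1,2,3$). Let $y\in[0,1]$ measure volume inward from the surface. The depletion $w(y,t)$ satisfies

$$w_t=\big(G(y)\,\varphi(w)_y\big)_y,\qquad -G\,\varphi(w)_y\big|_{y=0}=u,\qquad w(\cdot,0)=0 \tag{4}$$

with no flux at $y=1$. Here $G$ is a positive multiple of $(1-y)^{2-2/d}$ and $\varphi(0)=0$. The diffusivity $\varphi'$ is continuous and lies between two positive constants. We use the continuous weak solution of this uniformly parabolic problem [15]. A current is admissible if $w\ge0$ and $w(0,t)\le c$.

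For either kind of battery, the *rating* for duration $\tau$ is

$$I(\tau)=\sup\{I\ge0:\ u\equiv I\text{ is admissible on }[0,\tau]\}. \tag{5}$$

It is finite, and it is what a constant-current discharge test measures.

A *network* consists of $N$ batteries and a closed convex set $\mathcal U\subseteq\mathbb R^N$ of current vectors that provide one unit of service. We assume that drawing extra current, or declining recharge, does not interrupt service, so that $\mathcal U+\mathbb R_+^N=\mathcal U$. Shared loads, multihop routing, and sensor coverage have this form. Convexity means that a time-shared mixture of operating modes, including recharging modes, counts as a mode. The optimal control problem is

$$\lambda^*(T)=\sup\{\lambda>0:\ \exists\,u(\cdot)\text{ with }u(t)\in\lambda\,\mathcal U\text{ a.e. and each }u_i\text{ admissible on }[0,T]\} \tag{6}$$

with $\sup\emptyset=0$. The *load* $\lambda$ scales all currents, so changing it is equivalent to resizing all batteries by the inverse factor.

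Let $\lambda^c(\tau)$ be the same supremum over constant policies on $[0,\tau]$. Since $\mathcal U$ is closed upward, (5) gives

$$\lambda^c(\tau)=\sup\{\lambda>0:\ (I_1(\tau),\dots,I_N(\tau))\in\lambda\,\mathcal U\}. \tag{7}$$

This is a linear program when $\mathcal U$ is a polyhedron. Our aim is to compare (6) with (7).

## III. Properties of Admissible Currents

This section concerns one battery. Its main result (Theorem 1) bounds every admissible current in terms of the rating. We first prove three lemmas for series batteries, beginning with a standard comparison principle.

*Lemma 1:* Let $x$ and $\tilde x$ be two states, with velocities given by (1) and (2) under currents $u$ and $\tilde u$. Let $S=\{j:x_j>\tilde x_j\}$. Then

$$\sum_{j\in S}(\dot x_j-\dot{\tilde x}_j)\le (u-\tilde u)\,\mathbf 1\{0\in S\}. \tag{8}$$

Consequently, solutions exist for all time, $u\ge0$ implies $x\ge0$, and every $x_j$ is nondecreasing under a constant nonnegative current.

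*Proof:* Flows between two wells of $S$ cancel. A valve of resistance $R$ joining $i\in S$ to $j\notin S$ contributes $-[(p_i-\tilde p_i)-(p_j-\tilde p_j)]/R\le0$. This proves (8).

Along two solutions, the left side of (8) is almost everywhere the derivative of $\sum_j(x_j-\tilde x_j)^+$. Comparison with the zero solution gives $\sum_j|x_j(t)|\le\int_0^t|u|$, and it gives $x\ge0$ when $u\ge0$. For a constant current, compare $x(t)$ with $x(t+h)$. ■

Fix $I,\tau>0$. The *test solution* $z(\theta)$, $0\le\theta\le\tau$, is the solution under $u\equiv I$. We write $g_j(\theta)$ for its flows and set $x^*=z(\tau)$. In Lemma 2 we choose units in which $I=\tau=1$. Then

$$\sum_j x_j^*=1,\qquad 1-g_{j+1}=\sum_{i\le j}\dot z_i\ge0. \tag{9}$$

For any $X\in\mathbb R^{n+1}$, let $P_j=\varphi_j(X_j)$, let $F_j=(P_{j-1}-P_j)/R_j$ for $1\le j\le n$, and let $F_{n+1}=0$. Define $k(X)$ as the least $j$ with $X_j\ge x_j^*$, or $n+1$ if there is none. We write $X_j^-=\max\{-X_j,0\}$.

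The next lemma extracts a family of weights from the test solution. Their monotonicity in $k$ is essential in what follows.

*Lemma 2:* For every $\epsilon>0$ there are weights $a_j^k\in[0,1]$, $0\le j,k\le n+1$, with the following properties.

1) $a_j^k=0$ for $j\ge k$, and $a_0^k=1$ for $k\ge1$.

2) $a_j^k$ is nondecreasing in $k$.

3) If $k=k(X)\ge1$, then

$$\sum_{j=0}^n\Big[a_j^k(x_j^*-X_j)+(a_j^k-a_{j+1}^k)F_{j+1}\Big]\le1+\epsilon+\sum_jX_j^-. \tag{10}$$

*Proof:* Set $a_j^k=0$ for $j\ge k$. For $k=n+1$, let the other weights equal $1$. Then (10) follows from (9).

Now fix $1\le k\le n$ and drop the superscript. With $\eta=\epsilon\min_jR_j$, define for $0\le j\le k$

$$\ell_j=\varphi_k(x_k^*)+\eta+\sum_{i=j+1}^kR_i,\qquad \pi_j(\theta)=\ell_j-\varphi_j(z_j(\theta)).$$

We have $\pi_k\ge\eta$ and $\pi_j-\pi_{j+1}=R_{j+1}(1-g_{j+1})\ge0$, so every $\pi_j$ is positive. For $j<k$, put

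$$K_j=\int_0^1\frac{\dot z_j}{\pi_j}\,d\theta,\qquad \rho_j(\theta)=\frac{1-g_{j+1}(\theta)}{\pi_j(\theta)}.$$

Then $1-R_{j+1}\rho_j=\pi_{j+1}/\pi_j>0$, and (9) yields the Riccati recursion

$$\rho_0=\frac{\dot z_0}{\pi_0},\qquad \rho_j=\frac{\rho_{j-1}}{1-R_j\rho_{j-1}}+\frac{\dot z_j}{\pi_j}. \tag{11}$$

Consider its averaged version

$$r_0=K_0,\qquad r_j=\frac{r_{j-1}}{1-R_jr_{j-1}}+K_j. \tag{12}$$

The map $\rho\mapsto\rho/(1-R_j\rho)$ is increasing and convex for $\rho<1/R_j$. By induction and Jensen's inequality, (12) is therefore well defined and

$$0\le r_j\le\int_0^1\rho_j\,d\theta<\frac1{R_{j+1}},\qquad j<k. \tag{13}$$

For $j<k$ we set $a_j=\prod_{i<j}(1-R_{i+1}r_i)\in(0,1]$. Property 1) holds.

If $k$ is replaced by $k+1\le n$, each $\ell_j$ increases by $R_{k+1}(1-g_{k+1}(1))\ge0$. Hence $K_j$ and $r_j$ do not increase, and $a_j$ does not decrease. This proves 2).

To prove 3), let $\omega_j=(a_j-a_{j+1})/R_{j+1}$ for $0\le j<k$, and let $\omega_{-1}=0$. Then $\omega_j=a_jr_j$ for $0\le j\le k-2$, while $\omega_{k-1}=a_{k-1}/R_k\ge a_{k-1}r_{k-1}$ by (13). Multiplying (12) by $a_j$ gives

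$$\omega_j-\omega_{j-1}\ge a_jK_j,\qquad 0\le j<k. \tag{14}$$

Let $k(X)=k$ and $\Pi_j=\ell_j-P_j$. Then $\Pi_j>0$ for $j<k$, and $\Pi_k\le\eta$. Also $\pi_j(\theta)\le\Pi_j$ whenever $z_j(\theta)>X_j$. Thus, for $j<k$,

$$x_j^*-X_j=X_j^-+\int_{\{z_j>X_j\}}\dot z_j\,d\theta\le X_j^-+K_j\Pi_j. \tag{15}$$

Substitute $F_{j+1}=1-(\Pi_j-\Pi_{j+1})/R_{j+1}$ and sum by parts. The left side of (10) becomes

$$1+\sum_{j<k}\Big[a_j(x_j^*-X_j)-(\omega_j-\omega_{j-1})\Pi_j\Big]+\omega_{k-1}\Pi_k.$$

By (14) and (15), the $j$th bracket is at most $X_j^-$. The last term is at most $\eta/R_k\le\epsilon$. ■

Along a trajectory with rests and recharges, $k(x(t))$ can move back and forth, so the weights cannot be applied to it directly. We remove this difficulty by sorting the history of each well separately into increasing order.

Extend $x$ and $u$ by zero to negative times. For fixed $t>0$, consider the probability measure

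$$\mu(ds)=\tau^{-1}e^{-(t-s)/\tau}\,ds\quad\text{on }(-\infty,t].$$

*Lemma 3:* For every bounded current $u$, admissible or not,

$$\int_{\{x_0<x_0^*\}}(u-I)\,d\mu\le\frac1\tau\int\sum_jx_j^-\,d\mu. \tag{16}$$

*Proof:* Rescale so that $I=\tau=1$. For $\alpha\in[0,1)$, let

$$X_j(\alpha)=\inf\{\xi:\mu(x_j\le\xi)>\alpha\}$$

be the increasing rearrangement of $x_j$. Define $P_j(\alpha)$ and $F_j(\alpha)$ from $X(\alpha)$ as above. With $\alpha_j=\mu(x_j<x_j^*)$, we have $X_j(\alpha)<x_j^*$ exactly when $\alpha<\alpha_j$.

Fix $j$ and $\beta\in(0,\alpha_j]$. Since $\mu$ has no atoms, there are $\xi\le x_j^*$ and a set $E$ with

$$\mu(E)=\beta,\qquad \{x_j<\xi\}\subseteq E\subseteq\{x_j\le\xi\}.$$

For $\beta=\alpha_j$ we take $\xi=x_j^*$ and $E=\{x_j<x_j^*\}$. We have $\dot x_j=0$ almost everywhere on $\{x_j=\xi\}$. Integration by parts therefore gives

$$\int_E\dot x_j\,d\mu=-(\xi-x_j(t))^++\int(\xi-x_j)^+d\mu\le\int_0^\beta(x_j^*-X_j)\,d\alpha. \tag{17}$$

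Among sets of measure $\beta$, a sublevel set minimizes the integral of a function. Hence $\int_Ep_j\,d\mu=\int_0^\beta P_j\,d\alpha$, while $\int_Ep_i\,d\mu\ge\int_0^\beta P_i\,d\alpha$ for the neighboring wells $i$. Inserting (1) and (2) into (17), we get for $j\ge1$

$$0\le\int_0^\beta\big[x_j^*-X_j+F_{j+1}-F_j\big]\,d\alpha,\qquad\beta\le\alpha_j. \tag{18}$$

For $j=0$ and $\beta=\alpha_0$ we get

$$\int_{\{x_0<x_0^*\}}u\,d\mu\le\int_0^{\alpha_0}\big[x_0^*-X_0+F_1\big]\,d\alpha. \tag{19}$$

Every $X_j$ is nondecreasing, so $k(X(\alpha))$ is nonincreasing in $\alpha$. By Lemma 2,

$$A_j(\alpha)=a_j^{k(X(\alpha))}$$

is a nonnegative, nonincreasing step function that vanishes for $\alpha\ge\alpha_j$. It is thus a nonnegative combination of indicators of intervals $[0,\beta)$ with $\beta\le\alpha_j$. It follows that the integrand of (18), multiplied by $A_j$, has a nonnegative integral over $[0,1)$. Moreover, $A_0$ is the indicator of $[0,\alpha_0)$.

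Add these inequalities for $j=1,\dots,n$ to (19), and then apply (10):

$$\begin{aligned}\int_{\{x_0<x_0^*\}}u\,d\mu&\le\int_0^{\alpha_0}\sum_{j=0}^n\Big[A_j(x_j^*-X_j)+(A_j-A_{j+1})F_{j+1}\Big]d\alpha\\&\le(1+\epsilon)\alpha_0+\int\sum_jx_j^-\,d\mu.\end{aligned}$$

Letting $\epsilon\to0$ proves (16). ■

*Theorem 1:* Let $u$ be admissible on $[0,t]$ for a series battery or a diffusion battery. Then, for every $\tau>0$,

$$\frac1\tau\int_0^te^{-(t-s)/\tau}u(s)\,ds\le I(\tau). \tag{20}$$

*Proof:* Fix $I>I(\tau)$. It suffices to show that $\int(u-I)\,d\mu\le0$.

*Case 1, series battery:* The test solution is nonnegative and nondecreasing, but it violates (3). Hence $x_0^*>c$ or $I>L(x_0^*)$. In either case, admissibility of $u$ implies

$$u\le I\quad\text{a.e. on }\{x_0\ge x_0^*\}. \tag{21}$$

The right side of (16) is zero by (3). Combining (16) and (21) proves the claim.

*Case 2, diffusion battery:* We approximate (4) by series batteries. Let $y_j=j/(n+1)$ for $0\le j\le n$, and let $R_j=\int_{y_{j-1}}^{y_j}dy/G$. Let $\psi_j$ be the continuous function that equals $1$ at $y_j$ and $0$ at the other nodes, has $G\psi_j'$ constant between nodes, and is constant on $[y_n,1]$. Put $v_j=\int\psi_j\,dy$, so that $\sum_jv_j=1$. Let $x$ solve (1) and (2) with $\varphi_j(x_j)=\varphi(x_j/v_j)$.

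We first show convergence for an arbitrary bounded current on a bounded time interval. Test (4) with $\psi_j$. This shows that $\hat x_j=\int\psi_jw\,dy$ and $\hat p_j=\varphi(w(y_j,\cdot))$ satisfy the linear relations (1) and (2) exactly. With $\Delta_j=\sum_{i\ge j}(x_i-\hat x_i)$, so that $\Delta_0=0$, summation by parts gives

$$\sum_j(x_j-\hat x_j)(p_j-\hat p_j)=-\frac12\frac d{ds}\sum_{j\ge1}R_j\Delta_j^2.$$

The time integral of the left side is therefore nonpositive.

Let $\delta_j=x_j/v_j-w(y_j,\cdot)$. Uniform continuity of $w$ gives $\hat x_j/v_j-w(y_j,\cdot)\to0$ uniformly as $n\to\infty$. Using the two bounds on $\varphi'$, we obtain $\int\sum_jv_j\delta_j^2\,ds\le o(1)\int\sum_jv_j|\delta_j|\,ds$. By the Cauchy–Schwarz inequality,

$$\int\sum_jv_j\delta_j^2\,ds\to0. \tag{22}$$

The flows satisfy

$$R_j\dot f_j=\varphi_{j-1}'(x_{j-1})(f_{j-1}-f_j)+\varphi_j'(x_j)(f_{j+1}-f_j),$$

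so $|f_j|\le\|u\|_\infty$ by the maximum principle. Thus $|p_0-p_j|\le\|u\|_\infty\int_0^{y_j}dy/G$. Consequently $\max_{y_j\le h}|\delta_0-\delta_j|\to0$ as $h\to0$, uniformly in $n$ and in time. Average over these $j$ with weights $v_j$, use (22), and then let $h\to0$. This shows that $\delta_0\to0$ in $L^2$.

Apply this first to the constant current $I$. Its solution of (4) is nonnegative and inadmissible, so its surface value exceeds $c+2\gamma$ on a subinterval of $[0,\tau]$, for some $\gamma>0$. Since $z_0$ is nondecreasing, $x_0^*/v_0>c+\gamma$ for all large $n$.

Apply it next to $u$. On $\{x_0\ge x_0^*\}$ we have $\delta_0>\gamma$, so the measure of this set tends to zero. Since $w\ge0$, we also have $\sum_jx_j^-\le\sum_jv_j|\delta_j|$. Letting $n\to\infty$ in (16) gives $\int(u-I)\,d\mu\le0$. ■

## IV. The Value of Scheduling

### A. Guarantee for Constant Policies

The weight in (20) is the same for every battery. This is what allows us to average a network schedule.

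*Theorem 2:* For every network of series or diffusion batteries and all $T,\tau>0$,

$$\lambda^c(\tau)\ge\big(1-e^{-T/\tau}\big)\lambda^*(T). \tag{23}$$

In particular, $\lambda^c(T)\le\lambda^*(T)\le\frac{e}{e-1}\lambda^c(T)$.

*Proof:* Let $u$ be feasible in (6) at load $\lambda$, and define

$$\bar u=\frac{1}{\tau(1-e^{-T/\tau})}\int_0^Te^{-(T-s)/\tau}u(s)\,ds.$$

Since $\mathcal U$ is closed and convex, $\bar u\in\lambda\,\mathcal U$. By Theorem 1, $(1-e^{-T/\tau})\bar u_i\le I_i(\tau)$ for every $i$. The vector of ratings therefore lies in $(1-e^{-T/\tau})\lambda\,\mathcal U$, and (7) gives (23). ■

The freedom to choose $\tau$ improves the guarantee when more of the rating curve is known.

*Corollary 1:* Suppose also that, for some $\nu\ge1$, every battery satisfies $I_i(\tau)\le(T/\tau)^{1/\nu}I_i(T)$ for $\tau\ge T$. This holds under Peukert's law with exponents at most $\nu$. Then

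$$\lambda^c(T)\ge\lambda^*(T)\sup_{0<s\le1}s^{-1/\nu}(1-e^{-s}).$$

*Proof:* By (7), $\lambda^c(T)\ge s^{-1/\nu}\lambda^c(T/s)$. Apply (23) with $\tau=T/s$. ■

The factor equals $1$ for $\nu=1$. It exceeds $0.85$ for $\nu=1.05$ (take $s=0.1$) and $0.78$ for $\nu=1.1$ (take $s=0.2$).

### B. Sharpness for a Shared Load

*Theorem 3:* For any $T,\tau>0$, the factor in (23) cannot be increased, even for identical two-well batteries that share one load and are never recharged.

*Proof:* Rescale time so that $\tau=1$. For odd $m$, let $B_m$ be the battery with

$$n=1,\quad R_1=c=1,\quad L=\infty,\quad\varphi_0(x)=x^m,\quad\varphi_1(x)=\Big(\frac{x}{2T}\Big)^m. \tag{24}$$

Take $N$ copies and $\mathcal U=\{u\ge0:\sum_iu_i\ge N\}$, so that $\lambda^c(1)=I(1)$.

A constant current $I>1$ gives $\dot x_0\ge I-x_0^m$. It crosses the cutoff by time $\int_0^1dx/(I-x^m)$, which tends to $1/I<1$ as $m\to\infty$. Hence

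$$\limsup_{m\to\infty}\lambda^c(1)\le1. \tag{25}$$

Next fix $1<\kappa<(1-e^{-T})^{-1}$, and bring the batteries into use one at a time. A battery that has reached $x_0=1$ is held there by drawing $u=f_1$. The next battery supplies the remainder of the total current $\kappa N$, and the others wait.

On $[0,T]$ we have $f_1\le1$, so $x_1\le T$ and $p_1\le2^{-m}$. Each held battery thus supplies a current in $[1-2^{-m},1]$. While $i$ batteries are held, the next one carries a positive current of at most $\kappa N-i(1-2^{-m})$. It must deliver at least one unit of charge to reach its cutoff. The schedule therefore lasts until $T$ provided that

$$\sum_{i=0}^{N-1}\frac1{\kappa N-i(1-2^{-m})}>T. \tag{26}$$

As $N\to\infty$, the sum $\sum_{i<N}(\kappa N-i)^{-1}$ tends to $\ln\frac{\kappa}{\kappa-1}>T$. So (26) holds for some $N$ and all large $m$, and then $\lambda^*(T)\ge\kappa$. Since $\kappa$ is arbitrarily close to $(1-e^{-T})^{-1}$, (25) completes the proof. ■

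*Remark 1:* The extremal schedule never rests a battery that it has started to use. Its whole gain comes from unequal use of identical batteries. Since $T$ is arbitrary, the construction also shows that the gain in lifetime at a fixed load is unbounded. A universal guarantee must therefore allow a margin in load, as (23) does. For example, a constant policy can always carry 95% of the load for one third of the time.

### C. Complexity of Improving the Guarantee

A *coverage network* is given by a hypergraph whose vertices are sensors. Each edge $C$ lists the sensors able to observe one target, and

$$\mathcal U=\Big\{u\ge0:\ \sum_{i\in C}u_i\ge|C|\ \text{ for every edge }C\Big\}. \tag{27}$$

We use the following theorem of Guruswami and Lee [14]. For any fixed integers $Q,N,M\ge2$, it is NP-hard to distinguish between two kinds of $QN$-uniform hypergraphs:

H1) There is a coloring with $N$ colors in which every edge contains at least $Q-1$ vertices of each color.

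H2) Every coloring with $M$ colors has a monochromatic edge.

*Theorem 4:* For every sufficiently small $\epsilon>0$ there is a fixed two-well battery with the following property. For coverage networks having this battery at every sensor, it is NP-hard to distinguish

$$\lambda^*(1)\ge\frac e{e-1}-\epsilon\qquad\text{from}\qquad\lambda^*(1)\le1+\epsilon.$$

*Proof:* Choose the parameters in the following order.

1) Take $1<\kappa<e/(e-1)$ and $Q\ge2$ with $\kappa(Q-1)/Q\ge e/(e-1)-\epsilon$.

2) Take $N\ge2$ such that (26) holds with $T=1$ for all large $m$.

3) Take $\gamma=1/M$ with $(1+\epsilon)(1-\gamma-2\gamma/\epsilon)>1$.

4) Take an odd $m$ satisfying (26) and $(1-\gamma)^m\le\gamma$.

Place $B_m$, with $T=1$, at every vertex of the given hypergraph.

*Case 1, H1) holds:* Let each sensor of color $i$ draw the current of battery $i$ in the proof of Theorem 3. Every edge receives at least $(Q-1)\kappa N$ and has $QN$ vertices. Thus $\lambda^*(1)\ge\kappa(Q-1)/Q$.

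*Case 2, H2) holds:* Suppose that a schedule sustains a load $\lambda\ge1+\epsilon$. Let $\sigma_i$ be the first time at which sensor $i$ has $x_0=1-\gamma$, with $\sigma_i=1$ if this never happens. Divide $[0,1]$ into $M$ equal intervals, and color each sensor by an interval containing $\sigma_i$. By H2), some edge $C$ has all its $\sigma_i$ in one interval $[a,b]$ of length $\gamma$.

For $i\in C$, let $q_i(t)=\int_0^tu_i$. Until time $a$ we have $x_0\le1-\gamma$ and $f_1\le(1-\gamma)^m\le\gamma$, so $q_i(a)\le1$. After $\sigma_i$, the value of $x_0$ rises by at most $\gamma$, and $f_1\le1$. Since $q_i$ is nondecreasing,

$$q_i(1)-q_i(b)\le\gamma+1-\sigma_i\le2\gamma+1-b.$$

Averaging both bounds over $C$ and using (27), we get

$$\lambda a\le1,\qquad\lambda(1-b)\le2\gamma+1-b.$$

The second inequality gives $a\ge1-\gamma-2\gamma/\epsilon$. By the choice of $\gamma$, this contradicts the first. ■

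Unless P = NP, the linear program (7) thus has the best constant approximation ratio attainable in polynomial time for the value of (6) over this class of batteries.

### D. Wells That Are Not in Series

Now let the linear valves join the wells in an arbitrary finite graph, with the terminal still at well $0$ and the same constraints (3). This can represent several electrode materials working in parallel. The proofs of Lemma 1 and (21) are unchanged. Inequality (28) below is a nonlinear relative of Erickson's bound on renewal functions [16].

*Theorem 5:* For networks of such batteries, $\lambda^c(\tau)\ge\frac{T}{T+\tau}\lambda^*(T)$. For $\tau=T$ the factor $1/2$ cannot be increased, even for one three-well battery and one ideal battery sharing a load.

*Proof:* Fix one battery, an admissible $u$, and $I>I(\tau)$. Apply (8) to the states $x(t)$ and $x^*=z(\tau)$. By (21),

$$\frac d{dt}\sum_j(x_j-x_j^*)^+\le\sum_{j\in S}\dot z_j(\tau)\le I.$$

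Since $\sum_jx_j^*=I\tau$, letting $I$ decrease to $I(\tau)$ gives

$$\int_0^Tu\,dt=\sum_jx_j(T)\le(T+\tau)I(\tau). \tag{28}$$

The first claim follows as in Theorem 2, using the uniform time average.

For sharpness let $T=\tau=1$, fix $\sigma\in(0,1/2)$, and let $\delta>0$ be small. Join well $0$ to well $1$ with resistance $1$, and to well $2$ with resistance $\delta$. Define the well shapes by

$$x_0=\delta p_0,\qquad x_1=\delta p_1+(1-\sigma)\min\{p_1/\delta,1\},\qquad x_2=\delta p_2+\delta^{-3}(p_2-1+\delta)^+.$$

Take $L=\infty$ and $c=\delta$, so that the cutoff is $p_0\le1$.

*The current $2-\sigma$ is admissible for duration $1-\sigma$.* As long as $p_0\le1$, we have $x_1\le1-\sigma$ and $x_2\le2$. Hence $p_1\le\delta$ and $p_2\le1-\delta+2\delta^3$. At $p_0=1$, the two valves would supply at least $2-\delta-2\delta^2>2-\sigma$. So the cutoff is never reached.

*No constant current $I\ge1+\sigma$ is admissible on $[0,1]$.* Suppose one is. Every $x_j$ is nondecreasing, so $p_1,p_2\le p_0\le1$. While $p_0\le1-\delta$, the delivered charge is at most $2\delta+t$. Thus $p_0>1-\delta$ for $t>2\delta/\sigma$. From then on, $\dot x_1\ge1-2\delta$ until $p_1=\delta$, which happens by a time $t_1=1-\sigma+O(\delta)$.

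On $[t_1,1]$, each of $x_0$ and $x_1$ grows by at most $\delta$. Also, $x_2$ grows by at most $\delta$ before $p_2$ reaches $1-\delta$, and at rate at most $1$ afterward. Charge balance gives $\sigma(1-t_1)\le3\delta$, which is false for small $\delta$.

Finally, add an ideal battery of capacity $2\sigma$, and let $\mathcal U=\{u\ge0:u_1+u_2\ge1\}$. Using the ideal battery on $[0,\sigma]$ and the other battery afterward gives $\lambda^*(1)\ge2-\sigma$. On the other hand, $\lambda^c(1)\le1+3\sigma$. Let $\sigma\to0$. ■

*Remark 2:* Theorem 2 assumes that service is required at every instant. If only the total work is prescribed and its timing is free, as in [1], the exponential average does not preserve that work. The uniform average does, so (28) gives the factor $1/2$. This is sharp already for $B_m$ with $T=1$. A short initial burst followed by holding delivers nearly two units of charge, while the rating satisfies (25).

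## V. Conclusion

We determined how far scheduling can exploit initially full batteries with nonlinear wells in series, or with radial nonlinear diffusion, under a time-invariant convex service constraint. It can raise the sustainable load by at most the factor $e/(e-1)$ over a constant policy computed from ratings. This factor is approached by identical two-well batteries sharing one load, and improving on it as an approximation ratio is NP-hard. Allowing the wells to branch raises the sharp factor to $2$.

The analysis does not cover time-varying demand, recharging directly into a bound well, thermal or aging effects, or full porous-electrode models. It also remains to find the sharp constants for the narrower classes of nonidentical linear batteries and of homogeneous spherical particles, for which Theorem 2 gives an upper bound on the gain.
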